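\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathrm{CR}}
\allowdisplaybreaks

\begin{document}
\title{Tight Competitive Ratios for Mean Flow Time\\ in Polling Systems with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polling systems are usually judged by the mean time that a job spends in the system. We determine, up to a constant factor, how much of this time can be lost by not knowing the future when arrivals are Poisson. The system has $k$ queues, a common setup time, non-preemptive service, and processing times that are revealed upon arrival. The arrival rates and processing time distributions are known to the policy. They are arbitrary, apart from finite variances and a load below one. Allowing an additive term of one setup time per job, we prove that the best competitive ratio of a randomized online policy against the offline optimum is $\Theta(\sqrt{k}/\log k)$. If the setups of the online server are shortened by a fraction $\epsilon\leq1/2$ and its processing speed is unchanged, the ratio is $\Theta(\min\{1/\epsilon,\sqrt{k}/\log k\})$. One explicit policy attains both bounds, and its ratio is constant whenever the offline optimum holds at least $k$ jobs on average. If jobs may arrive in Poisson batches, no finite ratio exists.
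\end{abstract}

\section{Introduction}

Consider a machine that makes several families of products and must be set up whenever it changes family. Each order states its processing time when it is placed. Xu and Gautam \cite{XG}, motivated by 3D printing, model this machine as a polling system with $k$ queues and compare online policies with a scheduler that knows all orders in advance. For total completion time and arbitrary arrivals, they show that the usual routing disciplines have competitive ratio at least $k$. Their upper bounds require the processing times or the setup time to be at most a fixed multiple of the shortest processing time, and they ask what can be achieved without such conditions.

The queueing literature measures a polling system by its mean flow time, the time from the arrival of a job to its departure. Total completion time says little about this quantity. Over a horizon of length $t$ the release dates add up to order $t^{2}$, while the flow times under a stable policy add up to order $t$. All stable policies therefore look alike in the long run, however long their jobs wait. On the other hand, flow time admits no bounded competitive ratio for arbitrary arrivals, even with one queue \cite{EvS,Geng}.

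In this paper we keep the system and the offline benchmark of \cite{XG}, and we take the objective and the Poisson arrivals from queueing theory. We find the order of the best competitive ratio with no bounding condition on processing times or on the setup time, uniformly over all loads below one.

\subsection{Problem Statement}

A single server attends $k$ queues, which are initially empty. Jobs arrive at queue $i$ in a Poisson process of rate $\lambda_{i}>0$. Their processing times are nonnegative and identically distributed within the queue, with finite second moment, and are revealed upon arrival. All arrival processes and processing times are independent. Let $\lambda=\sum_{i}\lambda_{i}$, let $p$ be the processing time of a generic job, and put $\rho=\lambda\E p$ and $\bar{v}=\lambda\E p^{2}$. We assume $\rho<1$.

The server starts at a queue of its choice and needs a setup of length $\tau>0$ to move to another one. It may serve jobs in any order, set up an empty queue, and idle without losing its setup. Neither jobs nor setups can be interrupted. If $n(t)$ is the number of jobs present at time $t$, the \emph{cost} of a policy $\pi$ is
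\[
N^{\pi}=\limsup_{t\to\infty}\frac{1}{t}\,\E\int_{0}^{t}n(s)\,ds .
\]
In accordance with Little's law, $N^{\pi}/\lambda$ is its mean flow time.

\subsection{Preliminaries}

Table \ref{tab:notation} lists the main notation. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We have not optimized them, and $C$ is large.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l||c|l|}
\hline
Notation & Meaning & Notation & Meaning\\
\hline\hline
$N^{*}$ & Optimal offline cost & $m$ & Number of queues not pooled\\
$B$ & Benchmark $N^{*}+\lambda\tau$ & $r_{i}$ & Load of station $i$\\
$y_{i}$ & Fraction of followers at queue $i$ & $\eta,\eta_{h}$ & Spare capacities\\
$\Gamma$ & Cost estimate for the policy & $L_{h}$ & Largest length in level $h$\\
\hline
\end{tabular}
\caption{Notations}\label{tab:notation}
\end{table}

\subsubsection*{Online and Offline Policies}

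An \emph{online} policy knows the parameters of the system and the past, and may randomize. An \emph{offline} policy also knows every future arrival time and processing time. Let $N^{*}$ be the infimum of the cost over offline policies. For $0\leq\epsilon\leq1/2$, let $N_{\epsilon}^{\mathrm{on}}$ be the infimum over online policies whose setups take $(1-\epsilon)\tau$. The case $\epsilon=0$ is the original system. Processing is never sped up, so both servers face the same load.

\subsubsection*{Competitive Ratios}

Put $B=N^{*}+\lambda\tau$. The optimal competitive ratio is
\[
\CR(k,\epsilon)=\sup\frac{N_{\epsilon}^{\mathrm{on}}}{B},
\]
where the supremum is over all systems with at most $k$ queues. Thus we compare the online mean flow time with the offline mean flow time plus $\tau$. The added $\tau$ discounts a trivial advantage: when jobs are short and rare, an offline server can finish each setup before the job arrives.

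\subsubsection*{Long-Run Averages}

For a nonnegative process $X$ we write $\overline{X}=\limsup_{t}t^{-1}\E\int_{0}^{t}X$. To bound the cost $N$ of an arbitrary policy from below, we assume $N<\infty$ and fix times $t_{j}\to\infty$ with $\E n(t_{j})\leq N+1$. The \emph{rate} of a cumulative quantity is the limit of its expected value at $t_{j}$ divided by $t_{j}$, and $\langle X\rangle$ is the rate of $\int X$. We use only countably many such limits and thin the sequence so that they exist. By the choice of $t_{j}$ and truncation, a nonnegative function of a job has the same rate whether it is summed over arrived or over completed jobs. In particular, processing takes a fraction $\rho$ of the time, and $N\geq\rho$.

The \emph{load} of a stream of jobs or tasks is the expected sum of their lengths per unit time. Its \emph{square load} is the same quantity for squared lengths.

\begin{fact}\label{fact:pk}
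Let $A(t)$ be a compound Poisson process with nonnegative jumps, load $\sigma$ and square load $\nu$, and let $x>0$. Then
\begin{enumerate}
\item[(a)] $\E\sup_{t}\{A(t)-(\sigma+x)t\}=\int_{0}^{\infty}\E(A(t)-(\sigma+x)t)^{+}\,dt/t=\nu/(2x)$;
\item[(b)] $\E\sup_{t}\{(\sigma-x)t-A(t)\}\leq\nu/(2x)$;
\item[(c)] a random walk with step mean $-x$ and step variance $\nu$ has expected maximum at most $\nu/(2x)$.
\end{enumerate}
\end{fact}

Part (a) combines Spitzer's identity in continuous time \cite{BD} with the Pollaczek--Khinchine formula \cite{Asm}, and (c) is Kingman's bound \cite{King}. For (b), put $\theta=2x/\nu$. Since $e^{-z}\leq1-z+z^{2}/2$ for $z\geq0$, the process $\exp(\theta((\sigma-x)t-A(t)))$ is a supermartingale. The supremum therefore exceeds $z$ with probability at most $e^{-\theta z}$.

\subsection{Related Work}

The closest work is \cite{XG}. For total completion time it proves the ratio $\max\{\frac{k+1}{k}\gamma,k+1\}$ when $p_{max}\leq\gamma p_{min}$, and the ratio $2+\theta$ when $\tau\leq\theta p_{min}$. Planning in geometrically growing intervals gives constant ratios for that objective in many scheduling and routing problems \cite{HSSW,BKL}. Our objective and arrival model differ from theirs, so neither set of results implies the other. Maximum flow time with setups is treated in \cite{DS,MMMR}. Polling with zero processing times resembles broadcast scheduling, where average flow time has a constant ratio \cite{IM,BKN} if the whole server is made faster in the sense of \cite{KP}.

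In queueing theory, the structure of optimal policies has been studied for two queues \cite{HR} and for symmetric systems \cite{LNT}. Other work treats heavy traffic \cite{RW} and long setups \cite{HDP}. Square-root rules for visit frequencies appear in \cite{BLW}, and lower bounds in terms of such frequencies in \cite{BX,BN}. We use both ideas. These papers compare online policies with one another, whereas our lower bounds must also hold for a policy that sees the future.

Online and offline policies have been compared under Poisson arrivals in admission control \cite{SSX}, in batch service with one class of jobs \cite{Chr}, and in aggregation with delay \cite{MPRS,LRL}. The aggregation algorithms serve rare requests at once and frequent ones periodically, and our policy makes the same distinction. There, however, a service incurs a cost and takes no time, so congestion does not arise. We also use the idea of counting jobs through the work below each size threshold \cite{SGH}. Our logarithmic factor is related to the logarithmic growth of delay under SRPT with heavy-tailed sizes \cite{LWZ}. We know of no earlier competitive ratio for mean flow time in polling systems that is uniform in the load and the processing times.

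This paper makes three contributions. (1) We prove $\CR(k,\epsilon)=\Theta(\min\{1/\epsilon,\sqrt{k}/\log k\})$ for $k\geq2$ and $0\leq\epsilon\leq1/2$, where $1/0=\infty$. Hence no constant ratio exists in the original system, but any fixed shortening of the setups gives one. (2) We give an explicit policy that attains this order. (3) We show that its ratio is also $O(1+\sqrt{k/B})$ and at most $Ce^{C\sqrt{B}}$, so foresight can have a large effect only at intermediate congestion. Section \ref{sec:general} contains general results, including the lower bound. Section \ref{sec:policy} presents the policy, Section \ref{sec:ratio} derives its competitive ratio, and Section \ref{sec:conclusion} concludes. The bounds on offline policies are proved in Appendix \ref{app:offline}.

\section{General Results}\label{sec:general}

We first identify the advantage of an offline policy. The \emph{location} of the server is the queue for which it is set up or is being set up. A \emph{visit} is a maximal interval of constant location. A job is a \emph{follower} if it is not the first job started in its visit. Let $y_{i}\lambda_{i}$ be the rate of followers at queue $i$. Every follower saves a setup. The next lemma bounds the price of these savings from below, linearly for an online policy and quadratically for an offline one.

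\begin{lem}\label{lem:follow}
Every offline policy with finite cost $N$ satisfies
\begin{equation}\label{eq:capacity}
\tau\sum_{i=1}^{k}(1-y_{i})\lambda_{i}\leq1-\rho\qquad\text{and}\qquad\sum_{i=1}^{k}y_{i}^{2}\leq4(N+1).
\end{equation}
If the policy is online, then also $\sum_{i}y_{i}\leq N+1$.
\end{lem}

\begin{proof}
Every visit but the first begins with a setup, which gives the first inequality. Call queue $i$ \emph{open} when it holds a job or is the location of the server. Let $\omega_{i}$ be the fraction of time it is open, so that $\sum_{i}\omega_{i}\leq N+1$.

Among the jobs started in a visit to queue $i$, call the one that arrived first the leader. Non-leaders and followers are equally many. The queue is open from the arrival of the leader to the end of the visit. Hence it is open throughout the interarrival gap of queue $i$ that precedes any non-leader. For $\theta>0$, gaps shorter than $\theta/\lambda_{i}$ have rate at most $\theta\lambda_{i}$. Longer gaps during which the queue is open have rate at most $\omega_{i}\lambda_{i}/\theta$. So $y_{i}\leq\theta+\omega_{i}/\theta$ for every $\theta$, that is, $y_{i}^{2}\leq4\omega_{i}$.

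Under an online policy, Poisson arrivals see time averages \cite{Wolff}. Arrivals that find queue $i$ open then have rate $\omega_{i}\lambda_{i}$, and $y_{i}\leq\omega_{i}$.
\end{proof}

Our online and offline constructions both group jobs and setups into \emph{tasks}. A task has a release time, a length and a priority in $\{0,1,2,\dots\}$. Whenever the server is free, it takes a released task with the smallest priority number and runs it to completion. Let $X_{h}(t)$ be the unfinished work in released tasks of priority at most $h$, and let $R_{h}[s,t]$ be the total length of such tasks released in $[s,t]$.

\begin{lem}\label{lem:priority}
If the tasks of priority above $h$ have square load at most $\nu$, then for every $x>0$,
\[
\overline{X_{h}}\leq\frac{\nu}{2x}+\sup_{t}\,\E\sup_{s\leq t}\{R_{h}[s,t]-(1-x)(t-s)\}.
\]
This remains true if each task of priority at most $h$ carries a nonnegative bonus, counted in $R_{h}$ and, until the task is completed, in $X_{h}$.
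\end{lem}

\begin{proof}
Suppose a task of priority at most $h$ is present at time $t$. Let $s'$ be the start of the maximal interval ending at $t$ in which such a task is always present. If a task of priority above $h$ is running at $s'$, let $s$ be its starting time and $\ell$ its length. Otherwise put $s=s'$ and $\ell=0$. Throughout $[s,t]$ the server works on this task or on tasks counted in $R_{h}[s,t]$. So, with or without bonuses,
\[
X_{h}(t)\leq\ell+R_{h}[s,t]-(t-s)\leq(\ell-x(t-s))^{+}+R_{h}[s,t]-(1-x)(t-s).
\]
For each task of priority above $h$, the first term integrates over $t$ to at most $\ell^{2}/(2x)$.
\end{proof}

We now prove the lower bound. The system below is slightly overloaded if every job has its own setup, so every stable policy must create followers. Its processing times are chosen so that a large backlog of work fits into few jobs.

\begin{thm}\label{thm:lower}
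For $k\geq2$ and $0\leq\epsilon\leq1/2$, we have $\CR(k,\epsilon)\geq c\min\{1/\epsilon,\sqrt{k}/\log k\}$.
\end{thm}

\begin{proof}
Fix an integer $G\geq5$, and put $x=2^{-G}$ and $\tau=1$. Take $k'=G^{2}4^{G}$ statistically identical queues. Jobs with processing time $0$, which we call empty, arrive at total rate $\lambda_{e}=\frac{1}{2}+\frac{3}{2}x$. For $g=1,\dots,G$, jobs with processing time $2^{g}-1$ arrive at total rate $4^{-g}/2$. Then $\rho<1/2$, $\lambda<1$ and $\rho+\lambda=1+x$.

Suppose $\epsilon\leq x/2$, and consider an online policy with setup time $1-\epsilon$ and finite cost $N$. By \eqref{eq:capacity}, the average of the numbers $1-y_{i}$ is at most
\[
\frac{1-x/\lambda}{1-\epsilon}\leq\frac{1-x}{1-x/2}\leq1-\frac{x}{2}.
\]
Lemma \ref{lem:follow} now gives $N\geq xk'/2-1=G^{2}2^{G-1}-1$.

Next we construct an offline policy. Put $\mu=24x\leq1$ and cut time into windows of length $T=\mu k'/\lambda_{e}$. If a queue receives at least two empty jobs in a window, the first two form a \emph{pair}. A pair is one task, released when its second job arrives. Every other job is a task of its own, released on arrival. Each task includes one unit of time for a setup, so its length is $2^{g}$ for some $0\leq g\leq G$. We give it priority $g$.

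The numbers of pairs in different windows are independent binomial variables with mean
\[
\xi=k'\bigl(1-e^{-\mu}(1+\mu)\bigr)\in[k'\mu^{2}/4,\,k'\mu^{2}/2].
\]
Thus $\xi\leq288G^{2}$ and $\frac{3}{2}xT\leq3x\mu k'\leq\xi/2$. Let $P[s,t]$ count the pairs in windows contained in $[s,t]$. An interval that contains exactly $j$ windows has length at most $(j+2)T$. By Fact \ref{fact:pk}(c),
\[
\E\sup_{s\leq t}\{\tfrac{3}{2}x(t-s)-P[s,t]\}\leq\xi+1 .
\]
We have $R_{h}\leq A_{h}-P$, where $A_{h}$ is the input of priority at most $h$ that we would get without forming pairs. It is compound Poisson with load $1+\frac{3}{2}x-2^{-h-1}$. Both $A_{h}$ and the tasks of priority above $h$ have square load at most $G$. Lemma \ref{lem:priority} and Fact \ref{fact:pk}(a), each with parameter $2^{-h-2}$, give $\overline{X_{h}}\leq4G2^{h}+\xi+1$.

On average at most $\xi$ jobs are waiting for a partner, and a task holds at most two jobs. Hence
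\[
N^{*}\leq\xi+2+2\sum_{h=0}^{G}2^{-h}\,\overline{X_{h}}\leq8G(G+1)+5\xi+6 .
\]
So $B\leq CG^{2}$, and the ratio is at least $c2^{G}$.

Take the largest $G$ with $G^{2}4^{G}\leq k$ and $2^{G+1}\leq1/\epsilon$. Then $2^{G}\geq c\min\{1/\epsilon,\sqrt{k}/\log k\}$. If no $G\geq5$ qualifies, this minimum is bounded. In that case a single queue with $p=\tau$ suffices, since it has $N_{\epsilon}^{\mathrm{on}}\geq N^{*}\geq\lambda\tau$.
\end{proof}

An upper bound is possible only because jobs arrive one at a time.

\begin{prop}\label{prop:batch}
If jobs may arrive in batches at Poisson epochs, then $N_{\epsilon}^{\mathrm{on}}/B$ is unbounded even for $k=1$.
\end{prop}

\begin{proof}
Let unit jobs arrive at rate $1/2$, let batches of $j^{2}$ empty jobs arrive at rate $1/j\leq1/4$, and put $\tau=1/j$. Under an online policy of finite cost, a batch finds a mean residual processing time of $1/4$, so the cost is at least $j/4$. An offline policy can decline to start a unit job in the time unit before a batch. Then no empty job waits, and each batch wastes at most one unit of time. Fact \ref{fact:pk}(a), with load at most $3/4$, gives $B\leq C$.
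\end{proof}

With single arrivals, an offline policy cannot hide its long jobs in this way.

\begin{lem}\label{lem:residual}
Every offline policy has cost $N\geq c\lambda\bar{v}$.
\end{lem}

\begin{proof}
Consider a job with arrival time $a$ and processing time $p$, and the intervals $(a+jp/4,\,a+(j+1)p/4]$ for $0\leq j\leq\lceil4\lambda p\rceil$. By the Chernoff bound, each contains fewer than $\lambda p/8$ arrivals with probability at most $e^{-\lambda p/32}$. So if $\lambda p$ exceeds a suitable constant $C'$, then with probability at least $1/2$ all of them contain at least $\lambda p/8$ arrivals.

On this event, either the job waits for time $\lambda p^{2}$, or one of the intervals lies in the first half of its service. In the second case other jobs wait a total of at least $\lambda p^{2}/16$ during its service. In both cases we charge the job $\lambda p^{2}/16$ units of waiting, all incurred by time $a+\lambda p^{2}+p$. No unit of waiting is charged more than twice. Therefore $\lambda^{2}\E[p^{2};\lambda p>C']\leq64N$. Finally, $\lambda^{2}\E[p^{2};\lambda p\leq C']\leq C'\rho\leq C'N$.
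\end{proof}

\section{A Scheduling Policy with Periodic Gates}\label{sec:policy}

Our policy gives each job of a quiet queue its own setup, and it collects the jobs of the busy queues into batches. Two further choices keep it efficient at all loads. Batches are closed by a clock, so a long job cannot enlarge the batches of other queues. Jobs of very different lengths are batched separately, except when mixing them moves little load to a higher priority.

Number the queues so that $\lambda_{1}\geq\dots\geq\lambda_{k}$, and fix $1\leq m\leq k$. Queues $1,\dots,m$ are \emph{stations} $1,\dots,m$. If $m<k$, the other queues together form station $0$, the \emph{pool}. Put $\lambda_{0}=\sum_{i>m}\lambda_{i}$. The \emph{length} of a job is its processing time, plus $\tau$ if the job belongs to the pool. Let $r_{i}$ be the load of station $i$ and $v$ the square load of all jobs, both measured by lengths. The spare capacity is
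\[
\eta=1-\sum_{i}r_{i}=1-\rho-\tau\lambda_{0}.
\]

Put $L_{h}=4^{h}/(64\lambda)$. A job has \emph{level} $0$ if its length is at most $L_{0}$, and level $h\geq1$ if its length is in $(L_{h-1},L_{h}]$. We write $r_{i}^{h}$, $r_{i}^{\leq h}$ and $r_{i}^{>h}$ for the load of station $i$ at the indicated levels. The capacity left by the levels up to $h$ is $\eta_{h}=\eta+\sum_{i}r_{i}^{>h}$.

Suppose $\eta>0$, and choose one station $o$ as the \emph{home}. Define
\begin{gather*}
V=\sum_{h\geq1}\frac{v}{\eta_{h}L_{h}},\qquad
w_{i}=\lambda_{i}+\lambda r_{i}^{2}+r_{i}\sum_{h\geq1}\frac{r_{i}^{>h}}{\eta_{h}L_{h}},\\
\Gamma(m,o)=V+\frac{\tau}{\eta}\Bigl(\sum_{i\neq o}\sqrt{w_{i}}\Bigr)^{2},
\end{gather*}
where sums over $i\neq o$ run over stations. For $i\neq o$ choose frequencies $f_{i}$ proportional to $\sqrt{w_{i}}$, with sum $\eta/\tau$. Then $\Gamma(m,o)=V+\sum_{i\neq o}w_{i}/f_{i}$.

Let $\beta=1/200$. A level $g\geq1$ of a station $i\neq o$ is \emph{separate} if
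\[
r_{i}^{g}>0\qquad\text{and}\qquad r_{i}^{g}\geq\beta\,2^{g-g'}r_{i}^{g'}\quad\text{for all }g'>g .
\]
Let $g_{i}$ be the smallest separate level, if there is one. The jobs of a separate level $g$ form \emph{stream} $(i,g)$, with frequency $\beta f_{i}(2^{-(g-g_{i})/2}+r_{i}^{g}/r_{i})$. All other jobs of the station form stream $(i,0)$, with frequency $\beta f_{i}$. The period $T_{b}$ of a stream $b$ is the reciprocal of its frequency. Algorithm \ref{alg:pg} describes the policy.

\begin{algorithm}[ht]
\begin{enumerate}
\item Each stream $b=(i,g)$ has a gate every $T_{b}$ time units, with an independent uniform phase. At a gate, the jobs of the stream that arrived since its previous gate are released as one task of priority $g$, called a batch. A batch may be empty.
\item Each job of the home is released on arrival as a task whose priority is its level.
\item The server starts at the home. When free, it runs a released task with the smallest priority number.
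\item To run a batch, the server sets up its station, serves its jobs, and sets up the home. Every job of the pool is preceded by a setup of its own queue. A setup for the pool as a whole, or for the current location, is replaced by $\tau$ units of idling.
\end{enumerate}
\caption{Periodic Gating, $\mathrm{PG}(m,o)$}\label{alg:pg}
\end{algorithm}

The length of a batch is thus the total length of its jobs plus an \emph{overhead} of $2\tau$. To analyze the batches, call a process \emph{periodic} if it has independent and identically distributed nonnegative jumps at equally spaced times, with an independent uniform phase.

\begin{lem}\label{lem:periodic}
Let $A(t)$ be a sum of countably many independent periodic or compound Poisson processes, with finite total jump rate, load at most $x$ and square load $\nu$. Then $\E\sup_{t}\{A(t)-4xt\}\leq\nu/x$.
\end{lem}

\begin{proof}
For $s\in[t,2t]$ we have $A(s)-2xs\geq A(t)-4xt$. Hence
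\[
(\ln2)\sup_{t}\{A(t)-4xt\}\leq\int_{0}^{\infty}(A(s)-2xs)^{+}\,\frac{ds}{s}.
\]
Fix $s$ and a periodic component. The conditional mean of $(A(s)-2xs)^{+}$ is a convex function of the number of jumps of this component. That number takes at most two adjacent values. By Jensen's inequality for the linear interpolation, replacing it by a Poisson variable with the same mean cannot decrease the expectation. Doing so for each component, and using monotone convergence if there are infinitely many, we may assume in the integral that $A$ is compound Poisson. Fact \ref{fact:pk}(a) bounds the expected integral by $\nu/(2x)$, and $2\ln2>1$.
\end{proof}

\begin{thm}\label{thm:policy}
If $\eta>0$, the cost of $\mathrm{PG}(m,o)$ is at most $C(\Gamma(m,o)+\lambda\tau+1)$.
\end{thm}

\begin{proof}
Write $\Gamma=\Gamma(m,o)$, and let $\lambda_{b}$ be the arrival rate of stream $b$. The streams have four properties.
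\begin{enumerate}
\item[(i)] The overheads have load at most $12\beta\eta$, because the frequencies at station $i$ add up to less than $6\beta f_{i}$.
\item[(ii)] For $h\geq0$, the jobs of level above $h$ in stream $(i,0)$ have load at most $\beta r_{i}^{>h}$. Indeed, a level $g\geq1$ that is not separate satisfies $r_{i}^{g}\leq\beta\sum_{g'>g}2^{g-g'}r_{i}^{g'}$, and we sum over $g>h$.
\item[(iii)] The load of a stream of station $i$, multiplied by its period, is at most $r_{i}/(\beta f_{i})$.
\item[(iv)] $\sum_{b}\lambda_{b}T_{b}\leq C\sum_{i\neq o}\lambda_{i}/f_{i}\leq C\Gamma$. Indeed, the arrival rate of level $g\geq1$ at station $i$ lies between $r_{i}^{g}/L_{g}$ and $4r_{i}^{g}/L_{g}$. As $g_{i}$ is separate, for $g\geq g_{i}$ this rate is at most $4\beta^{-1}2^{-(g-g_{i})}\lambda_{i}$. The period of stream $(i,g)$ is at most $2^{(g-g_{i})/2}/(\beta f_{i})$.
\end{enumerate}
By (iv), the mean number of jobs waiting for a gate is at most $C\Gamma$. It remains to count released jobs. In bounding the released work we extend arrivals and gates to negative times, which only increases it. Suppose we keep from each batch of a stream its overhead and the jobs of a class with load $r$ and square load $v'$. The result is a periodic process with square load
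\begin{equation}\label{eq:square}
\frac{(2\tau+rT_{b})^{2}+v'T_{b}}{T_{b}}\leq\frac{8\tau^{2}}{T_{b}}+2r^{2}T_{b}+v'.
\end{equation}

First let $h\geq1$. Split $R_{h}=R'+R''$, where $R'$ counts the jobs of level at most $h$. Regard the home as one more stream, with $T_{b}=0$. Let $A_{b}$ be the arrival process of length at levels up to $h$ in stream $b$, and $r_{b}^{\leq h}$ its load. Then
\[
R'[s,t]\leq\sum_{b}A_{b}(t-T_{b},t]+\sum_{b}A_{b}[s-T_{b},t-T_{b}].
\]
As a function of $t-s$, the last sum is compound Poisson with load $1-\eta_{h}$ and square load at most $v$. By Fact \ref{fact:pk}(a),
\[
\E\sup_{s\leq t}\{R'[s,t]-(1-\eta_{h}/2)(t-s)\}\leq\sum_{b}r_{b}^{\leq h}T_{b}+v/\eta_{h}.
\]
The process $R''$ consists of overheads and of jobs of level above $h$ in the streams $(i,0)$. By (i) and (ii), its load is at most $12\beta\eta_{h}\leq\eta_{h}/16$. By (i), (iii) and \eqref{eq:square}, both $R''$ and the tasks of priority above $h$ have square load at most $C\nu_{h}$, where
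\[
\nu_{h}=v+\eta\tau+\sum_{i\neq o}r_{i}^{>h}r_{i}/f_{i}.
\]
Apply Lemma \ref{lem:periodic} to $R''$ with $x=\eta_{h}/16$, and then Lemma \ref{lem:priority} with $x=\eta_{h}/4$. We obtain
\[
\overline{X_{h}}\leq\sum_{b}r_{b}^{\leq h}T_{b}+C\nu_{h}/\eta_{h}.
\]
The estimates hold for every finite horizon, so they may be summed over $h$. A job in a task of priority $h$ has length above $L_{h-1}$. Apart from one job in progress, the mean number of released jobs of positive priority is therefore at most
\[
\sum_{h\geq1}\frac{1}{L_{h-1}}\Bigl(\sum_{b}r_{b}^{\leq h}T_{b}+\frac{C\nu_{h}}{\eta_{h}}\Bigr)\leq C\sum_{b}\lambda_{b}T_{b}+C(\Gamma+\lambda\tau)\leq C(\Gamma+\lambda\tau).
\]
Here we used $\sum_{h\geq g}L_{g}/L_{h}=4/3$ and $\sum_{h}1/L_{h}\leq C\lambda$.

Now let $h=0$. Give each task of priority $0$ a bonus of $L_{0}$ for each of its jobs. With these bonuses, $R_{0}$ has load at most $2\lambda L_{0}+12\beta\leq1/8$. By \eqref{eq:square}, both $R_{0}$ and the remaining tasks have square load at most $C\nu_{0}$, where
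\[
\nu_{0}=v+\tau+\lambda L_{0}^{2}+\sum_{i\neq o}(r_{i}^{2}+\lambda_{i}^{2}L_{0}^{2})/f_{i}.
\]
Lemma \ref{lem:periodic} with $x=1/8$ and Lemma \ref{lem:priority} with $x=1/2$ give $\overline{X_{0}}\leq C\nu_{0}$. The mean number of released jobs of priority $0$ is at most $\overline{X_{0}}/L_{0}$. Since $\lambda v\leq V$, this is at most $C(\Gamma+\lambda\tau+1)$.
\end{proof}

We complete the definition of the policy, which we call PG, as follows. If $\rho+\lambda\tau\leq1/2$, PG serves jobs in order of arrival and spends $\tau$ on a setup before each one. Otherwise it runs $\mathrm{PG}(m,o)$ for a pair that minimizes $\Gamma(m,o)$ subject to $\eta>0$. There are $O(k^{2})$ pairs, and $m=k$ is always feasible. In particular $N^{*}<\infty$.

\section{The Competitive Ratio of Periodic Gating}\label{sec:ratio}

The next theorem relates $\Gamma$ to offline policies. Part (a) applies when the offline policy saves no more setup time in the pool than the spare capacity. Part (b) says that a policy which holds few jobs must have spare capacity or save setups. It is the source of the logarithm in our bound.

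\begin{thm}\label{thm:offline}
Fix an offline policy with finite cost $N$, and put $M=N+\lambda\tau+1$. Let $1\leq m\leq k$ and $d=\tau\sum_{i>m}y_{i}\lambda_{i}$.
\begin{enumerate}
\item[(a)] If $\eta>0$ and $d\leq\eta$, some home $o$ satisfies $\Gamma(m,o)\leq C\bigl(m+M(1-\rho)/\eta\bigr)$.
\item[(b)] Whatever the sign of $\eta$, we have $\max\{\eta,d\}\geq e^{-C_{0}\sqrt{M}}$ for an absolute constant $C_{0}$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:offline}.
\end{proof}

\begin{thm}\label{thm:main}
Let $0\leq\epsilon\leq1/2$. In every system of Section 1.1, PG with setup time $(1-\epsilon)\tau$ has cost at most
\begin{equation}\label{eq:main}
CB\cdot\min\Bigl\{1+\sqrt{k/B},\ \ 1/\epsilon,\ \ e^{C\sqrt{B}}\Bigr\}.
\end{equation}
Consequently, for $k\geq2$,
\[
\CR(k,\epsilon)=\Theta\Bigl(\min\Bigl\{\frac{1}{\epsilon},\ \frac{\sqrt{k}}{\log k}\Bigr\}\Bigr).
\]
\end{thm}

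\begin{proof}
Put $\tau'=(1-\epsilon)\tau$. If $\rho+\lambda\tau'\leq1/2$, the system under PG is an $M/G/1$ queue. By the Pollaczek--Khinchine formula its cost is at most $2\lambda\bar{v}+\rho+2\lambda\tau'$, which is at most $CB$ by Lemma \ref{lem:residual}.

Otherwise $B\geq1/2$. Take an offline policy for setup time $\tau$ with cost $N\leq B$. Regard it as a policy for setup time $\tau'$ that idles for $\epsilon\tau$ after each setup. This changes neither $N$ nor the $y_{i}$. From now on $\eta$, $d$, $M$ and $\Gamma$ refer to $\tau'$. We have $1\leq M\leq4B$ and $\sum_{i}y_{i}^{2}\leq4M$. By Theorems \ref{thm:policy} and \ref{thm:offline}(a), the cost of PG is at most
\begin{equation}\label{eq:choice}
C\bigl(m+M(1-\rho)/\eta\bigr)\qquad\text{for every }m\text{ with }\eta>0\text{ and }d\leq\eta .
\end{equation}
We make three choices of $m$. If a choice is at least $k$, we use $m=k$ instead. Then $d=0$ and $\eta=1-\rho$, and the desired bound is immediate. So assume $m<k$ in each case. Put $\kappa=\tau'\lambda_{m}$, and recall that $(1-\rho)/\eta=1+\tau'\lambda_{0}/\eta$.

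First take $m=\lceil4\sqrt{kM}\rceil$. Then $\sum_{i}y_{i}\leq2\sqrt{kM}\leq m/2$. By \eqref{eq:capacity},
\[
\eta\geq\tau'\sum_{i=1}^{m}(1-y_{i})\lambda_{i}-d\geq\kappa\Bigl(m-\sum_{i=1}^{k}y_{i}\Bigr)\geq\frac{\kappa m}{2}\geq d .
\]
As $\tau'\lambda_{0}\leq\kappa k$, we get $(1-\rho)/\eta\leq1+2k/m$. So \eqref{eq:choice} is at most $C(M+\sqrt{kM})$.

Second, for $\epsilon>0$, take $m=\lceil6M/\epsilon\rceil$. Put $z_{i}=y_{i}^{2}/(2\epsilon)$ and $z=\sum_{i}z_{i}$. Then $y_{i}\leq\epsilon/2+z_{i}$ and $z\leq m/3$. Inequality \eqref{eq:capacity} for the original setup time reads $1-\rho\geq\tau'\sum_{i}\lambda_{i}(1-y_{i})/(1-\epsilon)$. Each factor $(1-y_{i})/(1-\epsilon)$ is nonnegative and at least $1+\epsilon/2-2z_{i}$. Hence
\[
\eta\geq\kappa(m-2z)+\epsilon\tau'\lambda_{0}/2\geq\kappa z+\epsilon\tau'\lambda_{0}/2\geq d .
\]
In particular $(1-\rho)/\eta\leq1+2/\epsilon$, and \eqref{eq:choice} is at most $CM/\epsilon$.

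Third, put $\zeta=\frac{1}{2}e^{-C_{0}\sqrt{M}}$ and take $m=\lceil16M/\zeta^{2}\rceil$. Then $\sum_{i\leq m}y_{i}\leq2\sqrt{mM}\leq m/2$. So \eqref{eq:capacity} gives $\kappa\leq2/m$, and it also gives $\tau'\lambda_{0}\leq1+d$. By the Cauchy--Schwarz inequality,
\[
d^{2}\leq4M\sum_{i>m}(\tau'\lambda_{i})^{2}\leq4M\kappa(1+d)\leq\zeta^{2}(1+d)/2,
\]
which implies $d\leq\zeta$. Theorem \ref{thm:offline}(b) now forces $\eta\geq2\zeta$. So \eqref{eq:choice} is at most $CMe^{2C_{0}\sqrt{M}}$. This proves \eqref{eq:main}.

If $\sqrt{B}\leq(\ln k)/(4C)$, with $C$ as in \eqref{eq:main}, the last term of the minimum is at most $k^{1/4}$. Otherwise the first term is at most $1+4C\sqrt{k}/\ln k$. In both cases the minimum is $O(\sqrt{k}/\log k)$. Theorem \ref{thm:lower} gives the matching lower bound.
\end{proof}

Table \ref{tab:summary} collects the results. In the systems of Theorem \ref{thm:lower}, the offline policy holds $O(\log^{2}k)$ jobs on average, while every online policy holds $\Omega(\sqrt{k}\log k)$. By \eqref{eq:main}, the ratio can reach the order $\sqrt{k}/\log k$ only if $B$ has order $\log^{2}k$.

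\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Assumption & Competitive Ratio\\
\hline\hline
Poisson arrivals & $\Theta(\sqrt{k}/\log k)$\\
Poisson arrivals, online setup time $(1-\epsilon)\tau$, $\epsilon\leq1/2$ & $\Theta(\min\{1/\epsilon,\sqrt{k}/\log k\})$\\
Poisson arrivals, and $B\geq k$ or $B\leq1$ & $O(1)$\\
Poisson batch arrivals & Unbounded\\
\hline
\end{tabular}
\caption{Competitive Ratios for Mean Flow Time, with an Additive $\tau$ per Job}\label{tab:summary}
\end{table}

\section{Concluding Remarks and Future Work}\label{sec:conclusion}

For polling systems with Poisson arrivals, a common setup time and revealed processing times, we have shown that the best competitive ratio for mean flow time, with an additive $\tau$ per job, has order $\sqrt{k}/\log k$. The gap arises because an offline server knows which jobs will soon be followed by another in the same queue, and so shares setups cheaply. Shortening the online setups by a fixed fraction offsets this knowledge up to a constant factor, at every load and for any number of queues.

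Several questions remain. Our constants are far too large to guide practice, and PG needs the parameters of the system and random phases. It would be useful to find a deterministic policy that attains the same order without knowing the parameters. We also do not know the ratio when the setup time depends on the pair of queues, or when the online server can see a bounded distance into the future.

\begin{thebibliography}{99}\small
\bibitem{Asm} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{BKN} N. Bansal, R. Krishnaswamy, and V. Nagarajan. Better scalable algorithms for broadcast scheduling. \emph{ACM Trans. Algorithms} 11 (2014).
\bibitem{BD} G. Baxter and M. D. Donsker. On the distribution of the supremum functional for processes with stationary independent increments. \emph{Trans. Amer. Math. Soc.} 85 (1957).
\bibitem{BN} D. Bertsimas and J. Ni\~no-Mora. Optimization of multiclass queueing networks with changeover times via the achievable region approach: Part I, the single-station case. \emph{Math. Oper. Res.} 24 (1999).
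\bibitem{BX} D. Bertsimas and H. Xu. Optimization of polling systems and dynamic vehicle routing problems on networks. Working paper, MIT, 1993.
\bibitem{BKL} M. Bienkowski, A. Kraska, and H.-H. Liu. Traveling repairperson, unrelated machines, and other stories about average completion times. In \emph{ICALP} (2021).
\bibitem{BLW} O. J. Boxma, H. Levy, and J. A. Weststrate. Efficient visit frequencies for polling tables: minimization of waiting cost. \emph{Queueing Systems} 9 (1991).
\bibitem{Chr} D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, and S. Shakkottai. Online batching with lookahead: adversarial limits and stochastic gains. arXiv:2610.16013, 2026.
\bibitem{DS} S. Divakaran and M. Saks. An online algorithm for a problem in scheduling with set-ups and release times. \emph{Algorithmica} 60 (2011).
\bibitem{EvS} L. Epstein and R. van Stee. Lower bounds for on-line single-machine scheduling. \emph{Theoret. Comput. Sci.} 299 (2003).
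\bibitem{Geng} Y. Geng, E. Sun, Z. Yang, and Y. Zhang. Online flow time minimization: tight bounds for non-preemptive algorithms. arXiv:2511.03485, 2025.
\bibitem{HSSW} L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. \emph{Math. Oper. Res.} 22 (1997).
\bibitem{HR} M. Hofri and K. W. Ross. On the optimal control of two queues with server setup times and its analysis. \emph{SIAM J. Comput.} 16 (1987).
\bibitem{HDP} Y. Hu, J. Dong, and O. Perry. Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times. arXiv:2005.08840, 2020.
\bibitem{IM} S. Im and B. Moseley. An online scalable algorithm for average flow time in broadcast scheduling. \emph{ACM Trans. Algorithms} 8 (2012).
\bibitem{KP} B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. \emph{J. ACM} 47 (2000).
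\bibitem{King} J. F. C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49 (1962).
\bibitem{LWZ} M. Lin, A. Wierman, and B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. \emph{Perform. Eval.} 68 (2011).
\bibitem{LNT} Z. Liu, P. Nain, and D. Towsley. On optimal polling policies. \emph{Queueing Systems} 11 (1992).
\bibitem{LRL} T. Lu, R. Ren, and S. Liu. Stochastic aggregation with prescribed resources and additive delay. arXiv:2611.13757, 2026.
\bibitem{MMMR} A. M\"acker, M. Malatyali, F. Meyer auf der Heide, and S. Riechers. Non-clairvoyant scheduling to minimize max flow time on a machine with setup times. arXiv:1709.05896, 2017.
\bibitem{MPRS} M. Mari, M. Paw{\l}owski, R. Ren, and P. Sankowski. Online multi-level aggregation with delays and stochastic arrivals. In \emph{ISAAC} (2024).
\bibitem{RW} M. I. Reiman and L. M. Wein. Dynamic scheduling of a two-class queue with setups. \emph{Oper. Res.} 46 (1998).
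\bibitem{SGH} Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/$k$ under extremely general conditions. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 4 (2020).
\bibitem{SSX} J. Spencer, M. Sudan, and K. Xu. Queuing with future information. \emph{Ann. Appl. Probab.} 24 (2014).
\bibitem{Wolff} R. W. Wolff. Poisson arrivals see time averages. \emph{Oper. Res.} 30 (1982).
\bibitem{XG} J. Xu and N. Gautam. On competitive analysis for polling systems. arXiv:2001.02530, 2020.
\end{thebibliography}

\appendix

\section{Proof for Theorem \ref{thm:offline}}\label{app:offline}

The usual work decomposition laws assume that the policy does not anticipate arrivals. We replace them by an inequality that holds on every sample path.

Let $H$ be a class of jobs of bounded length, selected by queue, length and possibly an independent random mark. Let $A(s,t]$ be the total length of its jobs that arrive in $(s,t]$. This process is compound Poisson; let $\sigma$ be its load and $v_{H}$ its square load. Let $U_{H}(t)$ be the total length of the jobs of $H$ that have arrived but not started. Let $\hat{U}(t)$ be the sum of $U_{H}(t)$, the residual processing time of the job in service, and $\tau$. Then
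\[
\langle\hat{U}\rangle\leq u_{H}:=\langle U_{H}\rangle+\bar{v}/2+\tau .
\]
We say that the server \emph{works for} $H$ while it processes a job of $H$, and during the setup of a visit to a pooled queue whose first job is in $H$. Let $I(s,t]$ be the time in $(s,t]$ during which it does not work for $H$. Let $D(s,t]$ be $\tau$ times the number of followers from the pool that start in $(s,t]$. The rate of $D$ is $d$. For $0\leq s\leq t$,
\begin{equation}\label{eq:work}
\hat{U}(t)\geq A(s,t]-(t-s)+I(s,t]-D(s,t].
\end{equation}
To see this, consider a job counted in $A(s,t]$. If it has not started by $t$, it is counted in $U_{H}(t)$. Otherwise its processing lies in $(s,t]$, apart from the residual at $t$. If it is in the pool, its additional $\tau$ is either counted in $D(s,t]$ or spent on a setup within $(s,t]$. The only possible exception is the first job of the visit in progress at time $s$, which accounts for the term $\tau$ in $\hat{U}$.

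For $K>0$ put $\Psi_{K}(z)=\int_{0}^{z^{+}}\min\{y,K\}\,dy$. This function is convex and nondecreasing. On $z\geq0$ it is superadditive and at least $\frac{1}{2}z\min\{z,K\}$.

\begin{lem}\label{lem:work}
Let $x>0$ satisfy $x\geq1-\sigma$ and $x\geq d$.
\begin{enumerate}
\item[(a)] If $K\geq8u_{H}$ and all lengths in $H$ are at most $K$, then $v_{H}\leq48xK$.
\item[(b)] Let $K>0$, and for each $t$ let $\mathcal{J}_{t}$ be a random family of disjoint subintervals of $(0,t]$. The rate of $\sum_{J\in\mathcal{J}_{t}}\Psi_{K}(I(J)-2x|J|)$ is at most $2xu_{H}+v_{H}+dK$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Assume $v_{H}>0$, and put $T=3K^{2}/v_{H}$ and $F=A(t-T,t]-\sigma T$. As $1-\cos z\geq z^{2}/3$ on $[0,1]$, we have $|\E e^{\mathrm{i}F/K}|\leq e^{-1}$. Hence $\E|F|\geq K|1-\E e^{\mathrm{i}F/K}|\geq K/2$, and $\E F^{+}\geq K/4$ because $\E F=0$. By \eqref{eq:work}, $\hat{U}(t)+D(t-T,t]\geq F^{+}-xT$. Averaging over $t$ gives $K/8\geq u_{H}\geq K/4-2xT$, which is the claim.

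(b) Define
\[
Y(t)=\sup_{0\leq s\leq t}\{I(s,t]-2x(t-s)-D(s,t]\},\qquad Z(t)=\sup_{0\leq s\leq t}\{(\sigma-x)(t-s)-A(s,t]\}.
\]
By \eqref{eq:work}, $Y\leq\hat{U}+Z$. Fact \ref{fact:pk}(b) gives $\langle Y\rangle\leq u_{H}+v_{H}/(2x)$. Moreover $\E Y(t_{j})=o(t_{j})$, since $\E U_{H}(t_{j})$ is bounded and the expected residual at time $t$ is at most $\sqrt{\bar{v}t}$. Put
\[
\Phi(t)=\Psi_{K}(Y(t))+2x\int_{0}^{t}Y(s)\,ds+KD(0,t].
\]
Between the jumps of $D$, the process $Y$ is Lipschitz with slope at least $-2x$. At a jump it falls by at most the size of that jump. Since $0\leq\Psi_{K}'(Y)=\min\{Y,K\}$, the function $\Phi$ is nondecreasing.

Now let $J=(s,s']$ have $z=I(J)-2x|J|>0$. Then $Y(s')+D(J)\geq Y(s)+z$, so
\[
\Psi_{K}(Y(s'))+KD(J)\geq\Psi_{K}(Y(s)+z)\geq\Psi_{K}(Y(s))+\Psi_{K}(z).
\]
Thus $\Phi$ grows by at least $\Psi_{K}(z)$ on $J$. The sum in (b) is therefore at most $\Phi(t)$, whose rate is $2x\langle Y\rangle+dK$.
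\end{proof}

Let $u_{h}$ be the value of $u_{H}$ for the class of all jobs of level at most $h$, whose load is $1-\eta_{h}$. A waiting job contributes at most $4/3$ to the sum over $h$ of $U_{H}/L_{h}$. Together with Lemma \ref{lem:residual}, this gives
\begin{equation}\label{eq:count}
\sum_{h\geq1}\frac{u_{h}}{L_{h}}\leq\frac{4}{3}N+C\lambda(\bar{v}+\tau)\leq CM .
\end{equation}
We now bound the two terms of $\Gamma$ in turn.

\begin{lem}\label{lem:V}
If $\eta>0$, then $V\leq CM(1-\rho)/\eta$.
\end{lem}

\begin{proof}
First let $m=k$, so that $D=0$ and $v=\bar{v}$. By \eqref{eq:count} it suffices to show $\bar{v}\leq C\eta_{h}u_{h}$ for each $h$. If $\eta_{h}>1/8$, this follows from $u_{h}\geq\bar{v}/2$. Otherwise let $H$ consist of the levels up to $h$. By \eqref{eq:work}, $\hat{U}(t)\geq\sup_{s}\{A(s,t]-(t-s)\}$, so Fact \ref{fact:pk}(a) gives $v_{H}\leq2\eta_{h}u_{h}$. Apply Lemma \ref{lem:work}(b) with $x=\eta_{h}$ to the service intervals of the jobs outside $H$. Each has $I(J)-2x|J|\geq\frac{3}{4}|J|$. Letting $K\to\infty$, we get $\frac{9}{32}(\bar{v}-v_{H})\leq2\eta_{h}u_{h}+v_{H}$, as required.

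For general $m$, let $\eta_{h}^{0}$ be the value of $\eta_{h}$ at $m=k$. Pooling only lengthens jobs, so
\[
\eta_{h}\geq\eta+\eta_{h}^{0}-(1-\rho)\geq\eta_{h}^{0}\,\eta/(1-\rho).
\]
Also $v\leq2\bar{v}+2\tau^{2}\lambda_{0}\leq2\bar{v}+2\tau\eta_{h}^{0}$. Hence $v/\eta_{h}\leq2(\bar{v}/\eta_{h}^{0}+\tau)(1-\rho)/\eta$. Divide by $L_{h}$ and sum over $h$.
\end{proof}

\begin{lem}\label{lem:root}
If $\eta>0$ and $d\leq\eta$, some home $o$ satisfies $\Gamma(m,o)\leq C(M+m+V)$.
\end{lem}

\begin{proof}
A \emph{stay} at a station is a maximal interval in which the location belongs to that station. Let $\phi_{i}$ be the rate of stays at station $i$, and $a_{i}$ the fraction of time they take. Choose $o$ to maximize $a_{i}$, so that $a_{i}\leq1/2$ for $i\neq o$. Processing and setups in the pool take a fraction at least $\rho+\tau\lambda_{0}-d$ of the time when processing at all stations is included. Thus $\tau\sum_{i\geq1}\phi_{i}\leq\eta+d$. Since $\phi_{0}\leq\sum_{i\geq1}\phi_{i}$, we have $\tau\sum_{i}\phi_{i}\leq4\eta$.

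Let $\alpha_{i}(t)$ be the time since the server was last at station $i$, or $t$ if it has not been there. All jobs that reached the station in this time are still waiting. By Fact \ref{fact:pk}(b) for unit jumps, their expected number is at least $\lambda_{i}\E\alpha_{i}(t)/2-1$. Hence $\sum_{i}\lambda_{i}\langle\alpha_{i}\rangle\leq2(N+m+1)$.

Apply the Cauchy--Schwarz inequality first to the absences from station $i$ and then to the stays at each other station. This gives
\[
\langle\alpha_{i}\rangle\geq\frac{(1-a_{i})^{2}}{2\phi_{i}}\geq\frac{1}{8\phi_{i}}\quad(i\neq o),\qquad\langle\alpha_{i}\rangle\geq\sum_{l\neq i,o}\frac{a_{l}^{2}}{2\phi_{l}}\quad(\text{all }i).
\]
So $\phi_{i}>0$ for $i\neq o$, and $\sum_{l\neq o}a_{l}^{2}/\phi_{l}\leq4\langle\alpha_{i}\rangle$ for every station $i$. It follows that
\begin{equation}\label{eq:age}
\sum_{i\neq o}\frac{\lambda_{i}+\lambda a_{i}^{2}}{\phi_{i}}\leq C(M+m).
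\end{equation}

We shall find $f_{i}'\geq\phi_{i}$ with $\tau\sum_{i\neq o}f_{i}'\leq C\eta$ and $\sum_{i\neq o}w_{i}/f_{i}'\leq C(M+m+V)$. The lemma then follows from $(\sum\sqrt{w_{i}})^{2}\leq(\sum f_{i}')(\sum w_{i}/f_{i}')$.

If there is a pool, it is not the home, and $r_{0}\leq8\eta$, put $f_{0}'=\phi_{0}+r_{0}/\tau$. Then $w_{0}/f_{0}'\leq\lambda_{0}/\phi_{0}+C\lambda\tau$. Let $\mathcal{A}$ be the set of stations other than $o$ that have not been dealt with in this way. Since $a_{i}\geq r_{i}$ for $i\geq1$ and $a_{0}\geq r_{0}-d$, every $i\in\mathcal{A}$ has $a_{i}\geq\frac{7}{8}r_{i}$.

For $i\in\mathcal{A}$ put $q_{i}=r_{i}/\phi_{i}$. Let $K$ be the least number with $K\geq\tau$ and $\sum_{i:q_{i}>K}r_{i}\leq256\eta$, and put $f_{i}'=\max\{\phi_{i},r_{i}/K\}$. Then $\tau\sum_{i\neq o}f_{i}'\leq268\eta$ and $r_{i}/f_{i}'=\min\{q_{i},K\}$. Inequality \eqref{eq:age} covers the first two terms of $w_{i}$. It remains to bound
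\begin{equation}\label{eq:remain}
\sum_{h\geq1}\frac{S_{h}}{\eta_{h}L_{h}},\qquad\text{where }S_{h}=\sum_{i\in\mathcal{A}}r_{i}^{>h}\min\{q_{i},K\}.
\end{equation}
The terms with $\eta_{h}>1/8$ add up to at most $C\lambda\sum_{i\in\mathcal{A}}r_{i}^{2}/\phi_{i}\leq C(M+m)$.

Fix $h$ with $\eta_{h}\leq1/8$, and put $P_{h}=\sum_{i\in\mathcal{A}}r_{i}^{\leq h}/\phi_{i}$. Call $i\in\mathcal{A}$ \emph{long} if $r_{i}^{>h}\geq r_{i}/2$. A station that is not long has $q_{i}\leq2P_{h}$, so these stations contribute at most $2\eta_{h}P_{h}$ to $S_{h}$.

Let $H$ consist of the levels up to $h$, and put $x=\eta_{h}$. Over the stays $J$ at a long station $i$, the sum of $I(J)-2x|J|$ has rate at least $\frac{3}{4}a_{i}-r_{i}^{\leq h}\geq r_{i}/8$. By Jensen's inequality, the sum of $\Psi_{K}(I(J)-2x|J|)$ has rate at least $\phi_{i}\Psi_{K}(q_{i}/8)\geq r_{i}\min\{q_{i},K\}/128$. Lemma \ref{lem:work}(b) yields
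\[
W:=\sum_{i\text{ long}}r_{i}\min\{q_{i},K\}\leq128(2\eta_{h}u_{h}+v+\eta K).
\]
There are three cases for the last term. If $K=\tau$, then $K\leq u_{h}$. If some station with $q_{i}\geq K$ is not long, then $K\leq2P_{h}$. Otherwise $K>\tau$ and all stations with $q_{i}\geq K$ are long. By the minimality of $K$ their total load exceeds $256\eta$, so $128\eta K\leq W/2$. In every case
\[
S_{h}\leq C\bigl(\eta_{h}(u_{h}+P_{h})+v\bigr).
\]
Finally, $\sum_{h}P_{h}/L_{h}\leq\frac{4}{3}\sum_{i\neq o}\lambda_{i}/\phi_{i}$. By \eqref{eq:count} and \eqref{eq:age}, the sum \eqref{eq:remain} is at most $C(M+m+V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:offline}]
Part (a) follows from Lemmas \ref{lem:V} and \ref{lem:root}, because $\eta\leq1-\rho$.

For part (b), put $x_{g}=2^{-g-4}$, and suppose that $\max\{\eta,d\}\leq x_{G}/128$ for an integer $G\geq1$. Since $M\geq1$, it is enough to prove $G\leq C\sqrt{M}$.

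Order the jobs by length, breaking ties by independent uniform marks. For $1\leq g\leq G+1$, remove the longest jobs, of total load exactly $x_{g}$. Call the remaining class $H_{g}$, and let $\ell_{g}$ be the length at which the cut is made. The class $H_{g+1}\setminus H_{g}$ has load $x_{g}/2$ and lengths at least $\ell_{g}$. As $H_{1}$ has load at least $1/2$, we have $\ell_{1}\geq1/(2\lambda)$. Put $S=\sum_{g=1}^{G}x_{g}\ell_{g}$.

Fix $h\leq G$. We use Lemma \ref{lem:work} with $H=H_{h}$ and $x=2x_{h}$, and abbreviate $u=u_{H}$. Part (a) of that lemma gives the second inequality in
\begin{equation}\label{eq:small}
\frac{1}{2}\sum_{g<h}x_{g}\ell_{g}\leq v_{H}\leq96x_{h}(8u+\ell_{h}).
\end{equation}
Apply part (b) of the lemma with $K=\ell_{G}$ to the service intervals of the jobs outside $H$. Let $h\leq g\leq G$ and $\ell_{g}\geq2\tau$. A job of $H_{g+1}\setminus H_{g}$ with length $\ell$ has processing time at least $\ell/2$, so it contributes at least $\Psi_{K}(\ell/4)\geq\ell\ell_{g}/32$. These jobs together contribute a rate of at least $x_{g}\ell_{g}/64$. For the indices $g\geq h$ with $\ell_{g}<2\tau$, the sum of $x_{g}\ell_{g}$ is at most $4x_{h}\tau\leq4x_{h}u$. Hence
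\[
\sum_{g=h}^{G}x_{g}\ell_{g}\leq4x_{h}u+64(4x_{h}u+v_{H}+d\ell_{G}).
\]
The term $64d\ell_{G}\leq x_{G}\ell_{G}/2$ is at most half of the left side. With \eqref{eq:small}, we obtain an absolute constant $C_{1}$ such that
\[
S\leq C_{1}x_{h}(u_{H_{h}}+\ell_{h})\qquad(1\leq h\leq G).
\]

At most $2C_{1}$ indices have $x_{h}\ell_{h}>S/(2C_{1})$. List the others in increasing order as $h_{1},\dots,h_{n}$, so that $n\geq G-2C_{1}$. We may assume $n\geq1$. Each of them satisfies $u_{H_{h}}\geq S/(2C_{1}x_{h})$. Put $\delta_{j}=1/\ell_{h_{j}}-1/\ell_{h_{j+1}}\geq0$, with $1/\ell_{h_{n+1}}=0$. By telescoping, a waiting job contributes at most $1$ to $\sum_{j}\delta_{j}U_{H_{h_{j}}}$. Lemma \ref{lem:residual} then gives
\[
\sum_{j}\delta_{j}u_{H_{h_{j}}}\leq N+(\bar{v}/2+\tau)/\ell_{1}\leq CM .
\]
On the other hand, $1/x_{h_{j}}$ at least doubles with each step in $j$. Summation by parts and the Cauchy--Schwarz inequality give
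\[
\sum_{j}\delta_{j}u_{H_{h_{j}}}\geq\frac{S}{2C_{1}}\sum_{j}\frac{\delta_{j}}{x_{h_{j}}}\geq\frac{S}{4C_{1}}\sum_{j}\frac{1}{x_{h_{j}}\ell_{h_{j}}}\geq\frac{n^{2}}{4C_{1}}.
\]
Therefore $G\leq n+2C_{1}\leq C\sqrt{M}$.
\end{proof}

\end{document}
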